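\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{standingassumption}[theorem]{Standing Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\lo}{\underline{\theta}}
\newcommand{\up}{\overline{\theta}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fp}{\mathfrak{p}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Differential relations for the no-trade boundaries]{Differential Relations for the No-Trade Boundaries in the Logarithmic Davis and Norman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

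\begin{abstract}
Consider optimal consumption with logarithmic utility and impatience rate $\delta>0$ in a Black-Scholes market with relative bid-ask spread $\lambda$ and Merton proportion $\mu/\sigma^2\in(0,1)$. Gerhold, Muhle-Karbe, and Schachermayer [\emph{Stochastics}, 84, 2012] expanded the buying and the selling boundary into convergent series in $\lambda^{1/3}$. We determine when a differential equation links these two series. If $\delta\neq\sigma^2-\mu$, there is no polynomial relation at all between $\lambda$, the two boundaries, and their derivatives with respect to $\lambda$. If $\delta=\sigma^2-\mu$, the boundaries satisfy an explicit first-order identity. In both cases, neither boundary by itself solves an algebraic differential equation. The same holds for the width of the no-trade region and, for initial positions off the Merton line, for the small-cost expansion of the value function.
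\end{abstract}

\maketitle

\section{Introduction}

An investor with logarithmic utility in a frictionless Black-Scholes market holds the constant fraction $\theta=\mu/\sigma^2$ of her wealth in stocks (Merton \cite{merton}). With a bid-ask spread of relative size $\lambda$, she trades only to keep this fraction in a \emph{no-trade region} $[\lo,\up]$. This was argued by Magill and Constantinides \cite{mc} and proved by Davis and Norman \cite{dn} and Shreve and Soner \cite{ss}. Kallsen and Muhle-Karbe \cite{km} gave a derivation by shadow prices.

Jane\v{c}ek and Shreve \cite{js} found the leading terms of $\lo$ and $\up$ for small $\lambda$. Gerhold, Muhle-Karbe, and Schachermayer \cite{gms} then showed that both boundaries are convergent power series in $\lambda^{1/3}$, with algorithmically computable coefficients. Choi \cite{choi} extended this to power utility.

Without consumption, the corresponding series are implicit elementary functions \cite{tka,gms2}, so each of them obeys an algebraic differential equation in $\lambda$. With consumption, the simplest known descriptions are those of Choi, S\^irbu, and \v{Z}itkovi\'c \cite{csz} and Hobson, Tse, and Zhu \cite{htz}. They require solving a first-order free boundary problem for each value of $\lambda$. Yet the two series in \cite[Corollary 4.7]{gms} look closely related. Their $\lambda^{1/3}$-terms are opposite, their $\lambda^{2/3}$-terms are equal, and the parts of their $\lambda$-terms that involve the impatience rate $\delta$ are opposite again. Is there an exact law, in the form of a differential equation in $\lambda$, that generates one of the series or recovers it from the other?

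We answer this question for logarithmic utility, all $\theta\in(0,1)$, and all $\delta>0$ (Theorem \ref{thm:main}). \emph{A nontrivial polynomial relation between $\lambda$, $\lo$, $\up$, and their $\lambda$-derivatives exists if and only if $\delta=\sigma^2-\mu$.} For this impatience rate we give the relation explicitly. Even then, neither boundary satisfies an algebraic differential equation of its own. We do not treat power utility, leverage, or the value function on the Merton line.

For fixed $\lambda$, the shadow price and the value function do solve algebraic differential equations in the state variable. Our question is therefore different from that of integrating those equations. It concerns the return map of a planar vector field to one particular parabola, together with the return time. We know of no earlier result on this question, and the exceptional identity appears to be new as well.

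The closest methods come from complex dynamics. Ritt \cite{ritt}, Boshernitzan and Rubel \cite{br}, and Aschenbrenner and Bergweiler \cite{ab} studied differential transcendence for conjugating functions of rational and entire maps. From the last two papers we take the idea of passing an equation shared by all iterates to a renormalized limit. Sectorial first integrals at a saddle-node and their Stokes maps are the subject of Martinet and Ramis \cite{mr}; for the time variable see Teyssier \cite{tey}. That Stokes maps preserve differential relations is the principle behind Ramis' density theorem, and its nonlinear form was developed by Casale \cite{cas1,cas2}. These results do not apply to our return map, which is a local involution at a regular point of the vector field. The main new step is to continue it to a saddle-node at infinity. This can be done without any smallness condition on $\delta$ because, in suitable coordinates, the equation of Davis and Norman is of Loewner type.

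Section 2 recalls the free boundary problem. Section 3 rewrites it as a return map and derives the exceptional identity. First integrals at infinity are studied in Section 4, and the analytic continuation is carried out in Section 5. Section 6 combines the two, and Section 7 deals with the value function.

\section{The free boundary problem}

We use the model of \cite{gms}. The bond is constant. The ask price of the stock follows $dS_t/S_t=\mu\,dt+\sigma\,dW_t$, and its bid price is $(1-\lambda)S$. The investor starts with $\eta_B\ge0$ bonds and $\eta_S\ge 0$ shares, not both zero. She maximizes $E\int_0^\infty e^{-\delta t}\log(\kappa_t)\,dt$ over consumption rates $\kappa$ that can be financed with nonnegative liquidation wealth.

\begin{standingassumption}
$\delta>0$ and $0<\theta:=\mu/\sigma^2<1$.
\end{standingassumption}

We abbreviate
\[
k=2\delta/\sigma^2,\qquad a=1-2\theta .
\]
The exceptional case $\delta=\sigma^2-\mu$ then reads $k=1+a$.

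The following facts are \cite[Lemma 4.1, Theorem 4.6, and Corollary 4.7]{gms}. For small $\lambda>0$ there are $c>0$, $\bar s>1$, and a function $g$ on $[1,\bar s]$ with
\begin{equation}\label{eq:g}
\begin{gathered}
g''(s)=\frac{2g'(s)^2}{c+g(s)}-\frac{2\theta g'(s)}{s}+k\Big(1+\frac{g(s)}c\Big)\Big(\frac{g(s)}{s^2}-\frac{g'(s)}s\Big),\\
g(1)=g'(1)=1,\qquad g(\bar s)/\bar s=g'(\bar s)=1-\lambda .
\end{gathered}
\end{equation}
In terms of the ask price, the no-trade boundaries are
\[
\lo=\frac1{1+c},\qquad \up=\frac1{1+c/\bar s}.
\]
They are nonconstant analytic functions of $\lambda^{1/3}$, equal to $\theta$ at $\lambda=0$.

\begin{definition}
A \emph{relation} between analytic functions of one variable is a nonzero complex polynomial that vanishes identically when evaluated at the variable, the functions, and finitely many of their derivatives. The functions are \emph{differentially dependent} if they satisfy a relation, and \emph{differentially independent} otherwise. For a single function, one says \emph{differentially algebraic} and \emph{differentially transcendental}.
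\end{definition}

We use some standard facts. Given two functions, let $d_n$ be the transcendence degree over $\C$ of the field generated by the variable and their derivatives of orders $0,\dots,n$. Then $d_n=2n+3$ if they are independent, and $d_n\le n+O(1)$ if they are dependent. Both are differentially algebraic if and only if $d_n$ is bounded. Differentially algebraic functions are closed under field operations, composition, and inversion. They are also closed under solving algebraic differential equations that have such functions as coefficients.

\section{Reduction to a return map}

Put $t=\log s$, and write a dot for $d/dt$. Let $p=g/(c+g)$ be the fraction of wealth in stocks, valued at the shadow price. With $x=1-p$ and $h=\dot p=csg'/(c+g)^2$, the ODE in \eqref{eq:g} becomes
\begin{equation}\label{eq:sys}
\dot x=-h,\qquad \dot h=\Big(a-\frac kx\Big)h+k(1-x).
\end{equation}
The condition $sg'=g$ holds at both endpoints. It says that the solution lies on the parabola
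\[
\cC=\{F=0\},\qquad F=p(1-p)-h .
\]
This is the logarithmic counterpart of the formulations in \cite{csz,htz}. Note that
\begin{equation}\label{eq:F}
\dot F=2(\theta-p)h-kF/x .
\end{equation}

\begin{definition}
A \emph{chord} is a solution of \eqref{eq:sys}, along a path in the complex $t$-plane, that starts and ends on $\cC$. Its \emph{data} $(z,y,T)$ are the initial value of $p$, the final value of $p$, and the elapsed time.
\end{definition}

Deforming a chord within its complex trajectory, with fixed endpoints, does not change its data. The solution of \eqref{eq:g} is a chord with
\begin{equation}\label{eq:dict}
z=\lo,\qquad y=\frac{(1-\lambda)\up}{1-\lambda\up},\qquad e^T=\bar s=\frac{\up(1-\lo)}{\lo(1-\up)} .
\end{equation}

\begin{lemma}\label{lem:germ}
The data of all short chords near $p=\theta$ with $T\ne0$ lie on the graph of one holomorphic germ $z\mapsto(y(z),T(z))$, the \emph{return germ}. Its Taylor coefficients at $\theta$ belong to $\Q[k,\theta,\theta^{-1},(1-\theta)^{-1}]$.

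The functions $\lo,\up$ of $\lambda$ are differentially dependent if and only if the functions $y,T$ of $z$ are. If $\lo$ and $\up$ are both differentially algebraic, then so is $y(z)$.
\end{lemma}

\begin{proof}
Let $F(z,t)$ be the value of $F$ on the solution starting at the point $p=z$ of $\cC$. By \eqref{eq:F},
\[
F(z,t)/t=-2\theta(1-\theta)(z-\theta)-\theta^2(1-\theta)^2t+\text{higher-order terms},
\]
and all coefficients lie in the stated ring. The implicit function theorem gives the first part (compare \cite[Lemma 3.1]{choi}).

The change of variables $(\lambda,\lo,\up)\mapsto(z,y,e^T)$ in \eqref{eq:dict} is birational. By the chain rule it preserves the fields that define $d_n$. Replacing $e^T$ by $T$ changes $d_n$ by at most one, which proves the second part.
\end{proof}

One direction of our main result can be settled right away.

\begin{proposition}\label{prop:identity}
If $\delta=\sigma^2-\mu$, then, with $y$ and $\bar s$ given by \eqref{eq:dict},
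\begin{equation}\label{eq:identity}
\frac{d}{d\lambda}(\lo-\theta)^2=(1-\lambda)\,\bar s^{\,2}\,\frac{d}{d\lambda}(y-\theta)^2 .
\end{equation}
\end{proposition}

\begin{proof}
For $k=1+a$, the function $Z=x-h$ satisfies $\dot Z=-(kp/x)Z$. The divergence of \eqref{eq:sys} is $a-k/x=-1-kp/x$. Let $\Delta$ be the determinant of $(\dot p,\dot h)$ and $\partial_z(p,h)$. By Liouville's formula, $e^t\Delta/Z$ does not depend on $t$.

On $\cC$ we have $Z=(1-p)^2$ and $(\dot p,\dot h)=p(1-p)(1,a)$, and the tangent vector of $\cC$ is $(1,1-2p)$. Comparing $t=0$ with $t=T$ therefore gives
\[
\frac{z(\theta-z)}{1-z}=e^T\,\frac{y(\theta-y)}{1-y}\,\frac{dy}{dz}.
\]
Now insert $y/(1-y)=(1-\lambda)\bar s\,z/(1-z)$.
\end{proof}

\begin{remark}
For $\lo=\theta-\varepsilon$, the identity yields $\up=\theta+\varepsilon-\frac{4}{3\theta(1-\theta)}\varepsilon^2+O(\varepsilon^3)$. This agrees with \cite[Corollary 4.7]{gms} at $\delta=\sigma^2-\mu$.
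\end{remark}

For the converse, we move a hypothetical relation to $z=\infty$. Relations make sense along any real-analytic or holomorphic one-parameter family of data with nonconstant $z$, the derivatives with respect to $z$ being computed by the chain rule. By the identity theorem, a relation that holds on an arc of a connected family holds on all of it.

\section{First integrals at infinity}

In terms of $r=h/x$, the system \eqref{eq:sys} reads
\begin{equation}\label{eq:r}
\dot x=-rx,\qquad \dot r=Q(r)+\frac{k(1-r)}x,\qquad Q(r)=r^2+ar-k .
\end{equation}
The roots of $Q$ are real, $m_2<0<m_1$. On $\cC$ we have $r=p$. Taking $\rho=\log r$ as the independent variable gives
\begin{equation}\label{eq:rho}
\frac{dh}{d\rho}=\frac{hb}{1+b},\qquad \frac{dt}{d\rho}=\frac1{r(1+b)},\qquad b=\frac ar-\frac k{r^2}-\frac kh\Big(1-\frac1r\Big).
\end{equation}
Let $b_0=a/r-k/r^2$. Let $\chi(r)=1+O(1/r)$ solve $d\log\chi/d\rho=-b_0/(1+b_0)$, and put $J=\chi(r)h$. For $|r|,|J|>L$, with $L$ large,
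\begin{equation}\label{eq:J}
\frac{dJ}{d\rho}=-k+O\Big(\frac1{|r|}+\frac1{|J|}\Big),\qquad \frac{dt}{d\rho}=O\Big(\frac1{|r|}\Big).
\end{equation}
Both right-hand sides are holomorphic in $(1/r,1/J)$. We take $L$ so large that the error term in the first equation is at most $k/10$.

Let
\[
\Omega_\pm=\{|r|>L,\ |J|>4L,\ -\pi/8<\pm\arg J<9\pi/8\}.
\]
Starting from a point of $\Omega_\pm$, follow the solution along the ray $\rho+se^{\mp i\pi/4}$, $s\ge0$. Then $J(s)$ differs from $J+kse^{\pm3\pi i/4}$ by at most $ks/10$. Hence $|J(s)|\ge\max(|J|,ks)/4$, and the solution exists for all $s$. Integrating along it, define
\[
G_\pm=-\int\Big(\frac{ah}k+1-x\Big)dt,\qquad \tau_\pm=\int dt,\qquad E_\pm=\log x-\frac hk+G_\pm .
\]
On the ray, $r$ grows exponentially and $h$ at most linearly. So $G_\pm$ and $\tau_\pm$ are holomorphic on $\Omega_\pm$, with
\begin{equation}\label{eq:bounds}
G_\pm=O(|x|),\qquad \tau_\pm=O(1/|r|).
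\end{equation}
In particular, both extend holomorphically by zero to $x=0$, that is, to $r=\infty$.

\begin{lemma}\label{lem:stokes}
The functions $E_\pm$ and $t+\tau_\pm$ are locally constant along solutions. For $|\arg(-J)|<\pi/8$ we have $G_-=G_+$ and $\tau_-=\tau_+$. For $|\arg J|<\pi/8$ and large $|J|$, the function $H=e^{E_+}$ satisfies $|H|\le e^{-|J|/(2k)}$, and
\begin{equation}\label{eq:stokes}
G_-=G_++A(H),\qquad \tau_-=\tau_++B(H).
\end{equation}
Here $A,B$ are holomorphic near $0$, with $A(0)=B(0)=0$ and $A'(0)\neq0$.
\end{lemma}

\begin{proof}
The integrand of $G_\pm$ is the differential of $\log x-h/k$. By Cauchy's theorem, the rays may be translated, which gives the first claim. For $|\arg(-J)|<\pi/8$, the solution exists on the whole sector between the two rays, which gives the second.

Now let $|\arg J|<\pi/8$. The bound on $H$ follows from \eqref{eq:bounds} and $|x|\le|h|/L$, after enlarging $L$. Multiplied by $x$, the vector field \eqref{eq:sys} is regular along the invariant line $x=0$, $h\ne0$. There, $H=xe^{-h/k+G_+}$ is a first integral with nonzero differential. Thus the first integrals $G_--G_+$ and $\tau_--\tau_+$ are holomorphic functions of $H$ near a point of this line. The resulting identities continue along the line, and then to all large $|J|$, where $H$ is uniformly small.

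Finally, write $G_\pm=xG_{\pm,1}(h)+O(x^2)$. From $\dot G_\pm=ah/k+1-x$ we obtain
\[
\frac{d}{dh}\big(e^{h/k}G_{\pm,1}\big)=-\frac{e^{h/k}}k\Big(\frac ak+\frac1h\Big).
\]
If $A'(0)=0$, the functions $G_{\pm,1}$ would glue to a single-valued function of large $h$. This is impossible, since the right-hand side has residue $-1/k$.
\end{proof}

The next lemma is where the exceptional impatience rate reappears.

\begin{lemma}\label{lem:rigid}
Suppose that $(c_1,c_2,c_3)\in\C^3\setminus\{0\}$ and
\begin{equation}\label{eq:inv}
c_1B(H)+c_2A(H)+c_3\log\big(1+HA'(H)\big)=0 .
\end{equation}
Then $k=1+a$ and $c_1\neq0$.
\end{lemma}

\begin{proof}
We may assume $c_3\in\{0,1\}$. In the coordinates $(x,h)$, put
\[
M_\pm=c_1\tau_\pm+c_2G_\pm+c_3\log(1-k\partial_hG_\pm).
\]
Note that $1-k\partial_hG_\pm=-k\partial_hE_\pm$. By Lemma \ref{lem:stokes}, \eqref{eq:inv}, and Cauchy's estimates, $M_+$ and $M_-$ glue to a bounded holomorphic function $M$ on $\{|x|<1,\ |h|>R\}$, for some $R$. It vanishes at $x=0$.

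Differentiating $\dot E_\pm=0$ with respect to $h$ shows that the time derivative of $\log\partial_hE_\pm$ is $k(1-x)/h$. Consequently, $\Phi=h^{c_3}\exp(-M-c_2ax/k)$ satisfies
\begin{equation}\label{eq:darboux}
-xh\,\partial_x\Phi+\big((ax-k)h+kx(1-x)\big)\partial_h\Phi=K\Phi,
\end{equation}
where $K=c_3(ax-k)+(c_1-c_2)x+c_2x^2$.

Expand $\Phi=\sum_n\Phi_n(h)x^n$. Then $\Phi_0=h^{c_3}$, and $\Phi_n=O(|h|^{c_3})$ at infinity. We claim that every $\Phi_n$ is entire. If this holds for smaller indices, the coefficient of $x^n$ in \eqref{eq:darboux} gives
\[
\frac d{dh}\big(h^{-c_3}e^{nh/k}\Phi_n\big)=h^{-1-c_3}\cdot(\text{an entire function}).
\]
The residue on the right vanishes, because $\Phi_n$ is single-valued near infinity. Integration proves the claim. By Liouville's theorem, $\Phi$ is a polynomial of degree at most $c_3$ in $h$.

If $c_3=0$, then \eqref{eq:darboux} forces $K=0$. Thus $c_1=c_2=0$, which was excluded. If $c_3=1$, the coefficients of $h^2$ and $h$ in \eqref{eq:darboux} give $\Phi=h+(c_2-c_1)x-c_2x^2/2$. The remaining coefficient gives
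\[
kx(1-x)=K\cdot\big((c_2-c_1)x-c_2x^2/2\big).
\]
The terms in $x^4$, $x$, and $x^2$ show in turn that $c_2=0$, $c_1=1$, and $k=1+a$.
\end{proof}

We now restrict $E_\pm$ and $\tau_\pm$ to $\cC$. There $r=z$ and $J=-z^2(1+O(1/z))$, and we use the branch $z\sim i\sqrt J$, $|\arg J|<9\pi/8$.

\begin{proposition}\label{prop:indep}
The function $E_+(z)$ is differentially transcendental. If $k\neq1+a$, then $E_+(z)$ and $\tau_+(z)$ are differentially independent.
\end{proposition}

\begin{proof}
Let $\mathcal R=\C[z][E,\tau,E',\tau',\dots]$, where primes denote $d/dz$. Let $\fp\subset\mathcal R$ be the ideal of polynomials that vanish at $(E_+,\tau_+)$. Extend $d/dz$ to $\mathcal R[[H]]$ by $H'=E'H$. The substitution
\[
E\mapsto E+A(H),\qquad \tau\mapsto\tau+B(H),\qquad H\mapsto He^{A(H)}
\]
defines a continuous automorphism $\mathsf S$ of $\mathcal R[[H]]$ that fixes $z$ and commutes with $d/dz$.

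\emph{Step 1: $\mathsf S$ preserves $\fp[[H]]$.} Evaluated at $(E_\pm,\tau_\pm)$, each element of $\mathcal R$ is polynomially bounded on a half-plane $\pm\Im J>R$. Such a function vanishes identically if it decays exponentially along a horizontal half-line. Indeed, a nonzero bounded holomorphic function $\phi$ on a half-plane satisfies $\int\log|\phi(u+iv)|(1+u^2)^{-1}du>-\infty$.

Let $P\in\fp$ and write $\mathsf SP=\sum_nP_nH^n$, so that $P_0=P$. On horizontal half-lines tending to $+\infty$, \eqref{eq:stokes} gives, for every $N$,
\[
P(E_-,\tau_-)=\sum_{n\le N}P_n(E_+,\tau_+)H^n+O\big(|H|^{N+1}|J|^{C_N}\big).
\]
The case $N=0$ shows that the left-hand side is exponentially small, hence zero. By induction on $N$, the same then holds for each $P_N(E_+,\tau_+)$.

\emph{Step 2: derivations preserving $\fp[[H]]$.} Let $X_n(\alpha,\beta)$ be the continuous $\C[z]$-derivation that commutes with $d/dz$ and sends $E,\tau,H$ to $\alpha H^n,\beta H^n,\alpha H^{n+1}$. Let $V_n\subset\C^2$ be the space of those $(\alpha,\beta)$ for which it preserves $\fp[[H]]$.

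The operator $\mathsf S-\mathrm{id}$ raises the order in $H$. Hence $\log\mathsf S$ is a well-defined derivation that preserves $\fp[[H]]$. It has the form $\sum_{n\ge1}X_n(a_n,b_n)$, with constants $a_n,b_n$ and $a_1=A'(0)\ne0$. Since $X_n(\alpha,\beta)$ maps $\mathcal R$ into $H^n\mathcal R$, we get $(a_n,b_n)\in V_n$.

Put $q=b_1/a_1$. Then
\begin{equation}\label{eq:bracket}
[X_1(1,q),X_n(\alpha,\beta)]=X_{n+1}\big((n-1)\alpha,\ n\beta-q\alpha\big).
\end{equation}
It follows that the spaces
\[
\widetilde V_n=\{((n-1)\alpha,\ \beta-q\alpha):(\alpha,\beta)\in V_n\},\qquad n\ge2,
\]
increase with $n$. So either $V_n=\C^2$ for all large $n$, or all $\widetilde V_n$ lie in one line. In the second case there is $(c_1,c_3)\ne0$ such that, with $c_2=-qc_1-c_3$,
\begin{equation}\label{eq:line}
c_1b_n+(c_2+nc_3)a_n=0\qquad\text{for all }n\ge1 .
\end{equation}

Condition \eqref{eq:line} says that $\log\mathsf S$ annihilates $c_1\tau'+c_2E'+c_3E''/E'$ in $\mathcal R[1/E'][[H]]$. Then $\mathsf S$ fixes this element, and integrating gives \eqref{eq:inv}. By Lemma \ref{lem:rigid}, we thus have $V_n=\C^2$ for all large $n$ whenever $k\ne1+a$.

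For every $k$, Lemma \ref{lem:rigid} also rules out \eqref{eq:line} with $(c_1,c_2,c_3)=(0,-1,1)$. Hence $a_n\ne0$ for some $n\ge2$. By \eqref{eq:bracket}, $V_n$ contains a vector with $\alpha\ne0$ for all large $n$.

\emph{Step 3: conclusion.} Let $k\ne1+a$. Suppose that $P\in\fp$ is nonzero and has minimal degree in the variables $E^{(j)},\tau^{(j)}$. Applying $X_n(1,0)$ yields
\[
\sum_j\frac{\partial P}{\partial E^{(j)}}(E_+,\tau_+)\,\frac{d^j}{dz^j}e^{nE_+}=0
\]
for all large $n$. This linear ODE has infinitely many linearly independent solutions, so its coefficients vanish. By minimality, $\partial P/\partial E^{(j)}=0$ for all $j$. Likewise $X_n(0,1)$ gives $\partial P/\partial\tau^{(j)}=0$. Hence $P\in\C[z]$, which is absurd.

For arbitrary $k$, apply the same argument to a polynomial of minimal degree among the nonzero elements of $\fp$ that do not involve $\tau$ or its derivatives.
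\end{proof}

\section{Analytic continuation of the return germ}

We now connect $z=\theta$ to $z=\infty$. Put
\[
\omega=\frac{1-r}{x},\qquad D=2r(r-\theta)-k(1-\omega).
\]
Then $\cC=\{\omega=1\}$, and \eqref{eq:r} becomes $\dot r=D+r(1-r)$, $\dot\omega=\omega D/(r-1)$. For $0\le\omega\le1$, the polynomial $D$ has real roots $r_-(\omega)\le0$ and $r_+(\omega)\ge\theta$. Partial fractions give
\begin{equation}\label{eq:loewner}
\omega\frac{dr}{d\omega}=r-1-\frac{r(r-1)^2}{D}=\frac{r-\theta}2-\frac{\alpha_+}{r-r_+}-\frac{\alpha_-}{r-r_-},
\end{equation}
where
\[
\alpha_\pm=\frac{r_\pm(r_\pm-1)^2}{2(r_\pm-r_\mp)}\ge0 .
\]
Apart from the linear term, \eqref{eq:loewner} is a backward Loewner equation with two real driving points. In particular,
\begin{equation}\label{eq:pick}
\frac{d\,\Im r}{d\log\omega}\ge\frac{\Im r}{2}\qquad\text{whenever }\Im r>0 .
\end{equation}
Note that $r_+(\omega)=1$ exactly for $\omega=\omega_*:=1-(1+a)/k$.

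\begin{lemma}\label{lem:chords}
Choose a sign and $\omega_0\in(0,1)$ with $r_\pm(\omega_0)\ne1$. There is a chord $\Gamma_\pm(\omega_0)$ along which $\omega$ is real, decreases from $1$ to $\omega_0$, and returns to $1$. On its first half $\Im r>0$, at its midpoint $r=r_\pm(\omega_0)$, and its second half is conjugate to the first. Its data are real-analytic in $\omega_0$, with $\Im z>0$ and $y=\bar z$.
\end{lemma}

\begin{proof}
Near the point $(r_\pm(\omega_0),\omega_0)$, take $r$ as the independent variable. The solution through this point satisfies $\log(\omega/\omega_0)=-(r-r_\pm)^2/(2\alpha_\pm)+\cdots$. With $s^2=\log(\omega/\omega_0)$, we therefore obtain
\[
r=r_\pm-i\sqrt{2\alpha_\pm}\,s+\cdots,
\]
an analytic function of $(s,\omega_0)$.

For $s<0$ it lies in the upper half-plane, and \eqref{eq:pick} keeps it away from the poles of \eqref{eq:loewner}. Away from the poles, the right-hand side grows linearly. So the solution extends to $\omega=1$ and depends analytically on $\omega_0$. The half $s>0$ follows by conjugation. Finally, $x=(1-r)/\omega$ does not vanish, and $dt=2s(r-1)\,ds/D$ is regular at $s=0$.
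\end{proof}

If $k>1+a$, then $\omega_*\in(0,1)$, and the family $\Gamma_+$ runs into the singular point $x=h=0$. The next proof shows that it passes through this point analytically.

\begin{lemma}\label{lem:passage}
Every relation of the return germ holds along $\Gamma_+(\omega_0)$, $\omega_0\in(0,1)\setminus\{\omega_*\}$.
\end{lemma}

\begin{proof}
As $\omega_0\to1$, the chords shrink to $p=\theta$. Their data thus lie on the return germ, by Lemma \ref{lem:germ}. It remains to cross $\omega_*$ when $\omega_*\in(0,1)$.

Use the coordinates $(x,\omega)$ and a new time $s$ with $dt=-x\,ds$. Then
\[
\frac{dx}{ds}=rx^2,\qquad \frac{d\omega}{ds}=D=k(\omega-\omega_*)-2(2-\theta)\omega x+2\omega^2x^2 .
\]
For small $x$, solve $dx/d\omega=rx^2/D$ once counterclockwise around $\omega_*$, starting and ending at $\omega=1$. This defines a holomorphic family of chords for $z$ near $1$. We show that it contains the data of $\Gamma_+(\omega_0)$ on \emph{both} sides of $\omega_*$, which proves the lemma.

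Let $x_0$ be the value of $x$ at the midpoint, where we put $s=0$. It is real and nonzero, and tends to $0$ as $\omega_0\to\omega_*$. Write
\[
\omega=\omega_0+x_0^2v,\qquad D=x_0^2u,\qquad x=x_0+x_0^2\xi,\qquad \beta=2(2-\theta)\omega_*>0 .
\]
As $x_0\to0$, the equations converge to $dv/ds=u$, $du/ds=ku-\beta$, $d\xi/ds=1$. Hence, locally uniformly in $s\in\C$,
\[
\xi\to s,\qquad u\to\frac\beta k(1-e^{ks}),\qquad v\to\frac\beta{k^2}(1+ks-e^{ks}).
\]
The chord follows the curve $v\ge0$ through $s=0$. In the limit, this is the curve $ks=\log(\vartheta/\sin\vartheta)+i\vartheta$, $|\vartheta|<\pi$, which contains no other critical point of $v$. The chord starts where $\Im r>0$, that is, $\Im x<0$. So $\vartheta$ increases along it, whatever the sign of $x_0$.

Fix two conjugate points far out on this curve. Replace the piece between them by the vertical segment that joins them. On the segment, $v$ is large and close to $-\beta e^{ks}/k^2$ in relative terms. Thus $v$ winds once counterclockwise around $0$, and $|u-kv|\le k|v|/4$.

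From each point of the segment, continue the solution radially outwards in $v$, up to $|\omega-\omega_0|=1-\omega_0$. As long as $|x|\le2|x_0|$ and $|u-kv|\le k|v|/2$, we have
\[
\frac{du}{dv}=k+O\Big(|x_0|+\frac1{|v|}\Big),\qquad \frac{d(1/x)}{dv}=-\frac ru=O\Big(\frac1{|v|}\Big).
\]
Integration gives $|u-kv|\le k|v|/4$ and $1/x=1/x_0+O(\log(1/|x_0|))$, so both conditions persist. At the two ends of the segment, this continuation is the rest of the original chord. We have therefore deformed $\Gamma_+(\omega_0)$ into the lift of one counterclockwise turn on the circle $|\omega-\omega_0|=1-\omega_0$, with $x=O(x_0)$ throughout. This is a chord of the holomorphic family above.
\end{proof}

To describe the other end of the families $\Gamma_\pm$, fix a real $r_0>L$. Use $J$ as a coordinate near infinity on the section $\Sigma=\{r=r_0\}$. We need three transition maps.

First, following \eqref{eq:J} from $\rho=\log r_0$ to $\log r_0-2\pi i$ gives a map $f$ of $\Sigma$. At $J=\infty$, the error terms in \eqref{eq:J} have mean zero over this path. Hence
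\begin{equation}\label{eq:f}
f(J)=J+2\pi ik+O(1/J),\qquad\text{with elapsed time }O(1/J).
\end{equation}

Second, regard $z\in\cC$ as a point on the Riemann surface of the logarithm. Given $K$, let $|\arg z|<K$ and let $|z|$ be large. By \eqref{eq:J}, the solution through $z$ is holomorphic on the rectangle
\begin{equation}\label{eq:rect}
\log L<\Re\rho<2\log|z|,\qquad |\Im\rho|<K,
\end{equation}
and $J$ varies there by $O(\log|z|)$. Let $\Pi(z)$ be its value at $\rho=\log r_0$. The elapsed time is bounded, and
\begin{equation}\label{eq:Pi}
\Pi(z)=-z^2\big(1+O(1/z)\big),\qquad \Pi(e^{2\pi i}z)=f(\Pi(z)).
\end{equation}

Third, \eqref{eq:r} gives
\[
\frac{d(1/x)}{dr}=\frac{r/x}{Q(r)+k(1-r)/x}.
\]
So every loop in $\C\setminus\{m_1,m_2\}$ based at $r_0$ defines a map $\gamma$ of $\Sigma$ near infinity, with bounded elapsed time. It depends only on the homotopy class of the loop. For a simple positive loop around $m_1$ alone,
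\begin{equation}\label{eq:gamma}
\gamma(J)=\nu J+O(1),\qquad \nu=\exp\Big(\frac{-2\pi i\,m_1}{m_1-m_2}\Big),\qquad |\nu|=1,\quad\nu\ne1 .
\end{equation}

\begin{lemma}\label{lem:end}
Suppose that $r_\pm(0)\ne1$. As $\omega_0\to0$, the initial point $z$ of $\Gamma_\pm(\omega_0)$ tends to infinity. The chord can then be deformed into the paths defining $\Pi$, $\gamma$, and $\Pi^{-1}$, in this order, so that
\[
\Pi(y)=\gamma(\Pi(z)).
\]
For $\Gamma_+$ and $k<1+a$, the loop defining $\gamma$ is trivial. For $\Gamma_+$ and $k>1+a$, and for $\Gamma_-$ and all $k$, the map $\gamma$ satisfies \eqref{eq:gamma}.
\end{lemma}

\begin{proof}
In the parameter $s$ of Lemma \ref{lem:chords}, the function $r(s,\omega_0)$ is also analytic at $\omega_0=0$. By \eqref{eq:pick}, we can fix $s_1$ such that $\Im r(-s_1,0)$ is as large as we like. For $|s|\ge s_1$ and small $\omega_0$, \eqref{eq:loewner} then shows that $|r|$ exceeds $L$ and increases with $|s|$. Moreover, $z\to\infty$ by \eqref{eq:pick}. So the two outer pieces of the chord stay in the rectangles \eqref{eq:rect} of their endpoints, with $|\Im\rho|<\pi$. We may deform them to pass through $\Sigma$.

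What remains is the lift of a loop from $r_0$ through the upper half-plane to $r_\pm(\omega_0)$, and back through the lower half-plane. This loop converges as $\omega_0\to0$. At $\omega=0$ we have $Q=D+r(1-r)$, so
\[
Q(r_\pm(0))=r_\pm(0)\big(1-r_\pm(0)\big).
\]
If $k<1+a$, then $0<r_+(0)<1$. Hence $r_+(0)>m_1$, and the loop is trivial. In the other cases, $r_+(0)>1$ or $r_-(0)<0$. The crossing point then lies in $(m_2,m_1)$, and the loop surrounds $m_1$ alone.
\end{proof}

\section{Independence of the boundaries}

We first show how a relation passes from long chords to the first integrals. Consider chords that consist of the paths defining $\Pi$, $f^n$, $\gamma_n$, and $\Pi^{-1}$. Their data $(z,y_n,T_n)$ satisfy
\begin{equation}\label{eq:yn}
\Pi(y_n)=\gamma_n\big(f^n(\Pi(z))\big).
\end{equation}
Here either $\gamma_n=\mathrm{id}$ for all $n$, or $\gamma_n=f^{-n}\circ\gamma$ with $\gamma$ as in \eqref{eq:gamma}. The branches are such that $\log y_n-\log z$ tends to a constant independent of $n$ as $z\to\infty$.

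\begin{lemma}\label{lem:limit}
Suppose that one relation $P$ holds for all $(y_n,T_n)$, $n\ge1$, near $z=\infty$. Then $E_+(z)$ and $\tau_+(z)$ are differentially dependent. If $P$ involves neither $T$ nor its derivatives, then $E_+(z)$ is differentially algebraic.
\end{lemma}

\begin{proof}
Let $J$ be large and lie in a narrow sector around the positive imaginary axis. By \eqref{eq:f}, $f^n(J)$ stays in such a sector and has modulus comparable to $|J|+n$. The map $\gamma$ turns this direction into $i\nu$, and $f^{-1}$ moves points in the direction $-i$. These two directions are not opposite, because $\nu\ne1$. So the points $f^{-j}\gamma f^n(J)$, $0\le j\le n$, stay in a fixed sector of opening less than $\pi$, and also have modulus comparable to $|J|+n$.

Consequently, all $(y_n,T_n)$ extend to one region $\{|z|>R,\ |\arg z-3\pi/4|<\varepsilon\}$. There they satisfy $P$, and $\arg y_n$ is uniformly bounded. Fix a closed disc in this region, with center $z_*$. On it,
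\[
J_n(z):=f^n(\Pi(z))=2\pi ikn+O(\log n).
\]

Let $\hat E,\hat\tau$ be the restrictions of $E_+,\tau_+$ to $\Sigma$. Along the path defining $f$, the function $\log x$ changes its branch by $2\pi i$. Hence $\hat E\circ f=\hat E-2\pi i$. By \eqref{eq:bounds} and Cauchy's estimates, $\hat E'=O(1)$, $\hat E''=O(1/J)$, and $\hat\tau'=O(1/J)$ near the positive imaginary axis. Together with \eqref{eq:f}, this gives $\hat E'\to-1/k$. Since $\hat E(J_n(z))-E_+(z)$ is constant in $z$, we obtain
\[
J_n'(z)\to-kE_+'(z).
\]

Write $y_n=\Psi_n(J_n)$, where $\Psi_n=\Pi^{-1}\circ\gamma_n$. Let $\Theta_n$ be the time elapsed along $\Psi_n$, so that
\[
T_n=\tau_+(z)-\hat\tau(J_n)+\Theta_n(J_n).
\]
By the first paragraph and \eqref{eq:f}--\eqref{eq:gamma}, there is $\varepsilon'>0$ such that, for large $n$, $\Psi_n$ is univalent and $\Theta_n$ is uniformly bounded on $\{|J-2\pi ikn|<\varepsilon'n\}$. Koebe's distortion theorem and Cauchy's estimates now give, uniformly on the disc,
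\[
\frac{y_n(z)-y_n(z_*)}{-k\Psi_n'(2\pi ikn)}\to E_+(z)-E_+(z_*),\qquad T_n(z)-T_n(z_*)\to\tau_+(z)-\tau_+(z_*).
\]
The left-hand sides satisfy relations obtained from $P$ by affine substitutions. These lie in one finite-dimensional space of polynomials. Normalize them to unit norm and pass to a convergent subsequence. The limit is the required relation.
\end{proof}

If $\gamma$ is nontrivial, the sequence \eqref{eq:yn} arises by winding around infinity.

\begin{lemma}\label{lem:wind}
Let $P$ hold along a family in Lemma \ref{lem:end} for which $\gamma$ satisfies \eqref{eq:gamma}. Then $P$ satisfies the hypothesis of Lemma \ref{lem:limit}.
\end{lemma}

\begin{proof}
The relation holds for $y=\Pi^{-1}\gamma\Pi(z)$ and the corresponding time $T(z)$, on every sector of bounded argument near infinity. The coefficients of $P$ are single-valued. So $P$ also holds for $y_n(z)=e^{-2\pi in}y(e^{2\pi in}z)$ and $T_n(z)=T(e^{2\pi in}z)$. By \eqref{eq:Pi}, these are the data \eqref{eq:yn} with $\gamma_n=f^{-n}\circ\gamma$.
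\end{proof}

If $\gamma$ is trivial, winding produces nothing new. In this case we use the transcendence of $\pi$.

\begin{lemma}\label{lem:pi}
Let $k<1+a$, and let $\theta$ and $k$ be algebraic numbers. Then every relation $P$ of the return germ with algebraic coefficients satisfies the hypothesis of Lemma \ref{lem:limit}.
\end{lemma}

\begin{proof}
Put $\xi=1/z$, $r=ze^s$, and $h=z^2u$. For the solution starting at $z\in\cC$, \eqref{eq:rho} becomes
\begin{gather*}
\frac{du}{ds}=\frac{ub}{1+b},\qquad \frac{dt}{ds}=\frac{\xi e^{-s}}{1+b},\qquad u(0)=\xi-1,\\
b=a\xi e^{-s}-k\xi^2e^{-2s}-k\xi^2(1-\xi e^{-s})/u .
\end{gather*}
By induction, the Taylor coefficients of $u$ and $t$ with respect to $\xi$ lie in $\Q[a,k][s,e^{-s}]$, and $u=-1$ at $\xi=0$.

The solution is on $\cC$ when $u=\xi e^s-e^{2s}$. For each integer $j$, this equation has a unique holomorphic root $s_j(\xi)=i\pi j+O(\xi)$. This gives a family of chords for each $j$. By the implicit function theorem, the Laurent coefficients of $y$ and $T$ in this family are polynomials in $i\pi j$ over $\Q[a,k]$. These polynomials depend only on the parity of $j$.

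By Lemma \ref{lem:end}, for small $\omega_0$ the chord $\Gamma_+(\omega_0)$ can be deformed into the lift of the segment from $\log z$ to $\log y$. This segment has length less than $2\pi$. Hence these chords belong to one of the families just constructed, say with index $j_0$. Here $j_0\ne0$, because $y\ne z$. By Lemma \ref{lem:passage}, $P$ holds for this family.

For $j\equiv j_0\pmod 2$, each Laurent coefficient of $P(z,y,T,\dots)$ is a fixed polynomial in $i\pi j$ with algebraic coefficients. It vanishes at $i\pi j_0$, so by Lindemann's theorem it is the zero polynomial. Thus $P$ holds for all $j=j_0-2n$. Put $\log y_n=\log z+s_j+2\pi in$. Then \eqref{eq:Pi} gives $\Pi(y_n)=f^n(\Pi(z))$, which is \eqref{eq:yn} with $\gamma_n=\mathrm{id}$.
\end{proof}

For $k=1+a$, Lemma \ref{lem:end} does not apply to $\Gamma_+$. We reach infinity along $\Gamma_-$ instead, by way of the saddle point $p=h=0$.

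\begin{lemma}\label{lem:y}
For every $k>0$, the component $y(z)$ of the return germ is differentially transcendental.
\end{lemma}

\begin{proof}
\emph{Step 1: real chords.} The eigenvalues of \eqref{eq:sys} at $p=h=0$ are the roots of $m^2-(a-k)m-k$. One is negative and the other lies in $(0,1)$. So one branch of the unstable separatrix enters the region $0<h<p(1-p)$, as do the trajectories starting at $z\in(0,\theta)$. They cannot leave it through $h=0$, where $\dot h=kp>0$. Inside the region $h<1-p$, so \eqref{eq:F} gives
\[
\frac d{dp}\big(Fe^{k/(1-p)}\big)\le2(\theta-p)e^{k/(1-p)} .
\]
The integral of the right-hand side tends to $-\infty$ as $p\to1$. Hence each of these trajectories first returns to $\cC$ at some $p<1$, and $p\ge\theta$ by \eqref{eq:F}. Equality is impossible, since $F$ would then have a strict local maximum. The return is therefore transversal, and $y(z)$ continues analytically along $(0,\theta)$.

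\emph{Step 2: continuation around the saddle.} Take real-analytic coordinates $(\xi_1,\xi_2)$ in which the unstable and stable separatrices are the $\xi_1$-axis and the $\xi_2$-axis (see \cite[\S7]{iy}). Let the branch from Step 1 have $\xi_1>0$. The parabola is transversal to both axes. Along solutions,
\[
d\log\xi_2/d\log\xi_1=-\ell+O(|\xi_1|+|\xi_2|),\qquad \ell>0 .
\]
Fix a small $\eta>0$. Let $z$ be small and of bounded argument, and let $K$ be a sufficiently large constant. Integrating first vertically and then horizontally, we see that the solution through $z$ is holomorphic for
\begin{equation}\label{eq:rect2}
\log|z|-K\le\Re\log\xi_1\le\log\eta,\qquad|\Im\log\xi_1|\le K .
\end{equation}
Its $\xi_2$-coordinate $d(z)$ at $\log\xi_1=\log\eta$ tends to $0$ with $z$. For small $z>0$ we have $y(z)=\Psi(d(z))$, where $\Psi$ is the holomorphic transition map along the separatrix from $\{\xi_1=\eta\}$ to $\cC$. This formula continues $y$ to all such complex $z$.

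\emph{Step 3: the family $\Gamma_-$.} Let $\varepsilon=1-\omega_0\to0$, and rescale by $r=\varepsilon\tilde r$ and $\omega=1-\varepsilon\tilde\omega$. Then $r_-/\varepsilon\to-k\tilde\omega/(2\theta)$ and $\alpha_-/\varepsilon\to k\tilde\omega/(4\theta^2)$. So the proof of Lemma \ref{lem:chords} applies to the rescaled equation, including at $\varepsilon=0$. The rescaled chords $\Gamma_-(\omega_0)$ thus converge to a solution of the system linearized at the saddle. This solution joins two nonzero points on the tangent line of $\cC$ in finite complex time.

Away from the origin, the linearized flow is transversal to that line. Applying the implicit function theorem to $F(z,t)/z$, we find that the data of $\Gamma_-(\omega_0)$ lie on a holomorphic germ $(\tilde y(z),\tilde T(z))$ at $z=0$, with $\tilde y(0)=0$. Along its chords, $\log\xi_1$ changes by a bounded amount, so they stay in a rectangle \eqref{eq:rect2}. For suitable branches, $d(\tilde y(z))=d(z)$, and therefore
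\[
y(\tilde y(z))=y(z).
\]

If $y$ were differentially algebraic, all its branches would be, and hence so would $\tilde y$. A relation not involving $T$ would then hold along $\Gamma_-$. By Lemmas \ref{lem:wind} and \ref{lem:limit}, $E_+(z)$ would be differentially algebraic. This contradicts Proposition \ref{prop:indep}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\mu<\sigma^2$ and $\delta>0$, and regard the no-trade boundaries $\lo,\up$ for logarithmic utility as functions of the small spread $\lambda$.
\begin{enumerate}
\item If $\delta\ne\sigma^2-\mu$, then $\lo$ and $\up$ are differentially independent.
\item If $\delta=\sigma^2-\mu$, they satisfy the first-order relation \eqref{eq:identity}.
\item In both cases, each of $\lo$, $\up$, and $\up-\lo$ is differentially transcendental.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Lemma \ref{lem:germ}, we must show that the return germ satisfies no relation. For $k>1+a$, a relation would contradict Proposition \ref{prop:indep}, by Lemmas \ref{lem:passage}, \ref{lem:wind}, and \ref{lem:limit}.

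Suppose there is a relation for some $(\theta,k)$ with $k<1+a$. Consider the finitely many monomials that occur in it, and form the matrix of their Taylor coefficients at $z=\theta$. A relation with these monomials exists if and only if all maximal minors of this matrix vanish. By Lemma \ref{lem:germ} and Hilbert's basis theorem, this amounts to finitely many polynomial equations over $\Q$ for $(\theta,k)$.

Together with $0<\theta<1$ and $0<k<2(1-\theta)$, these equations have a real solution. By the Tarski-Seidenberg principle, they have a solution in real algebraic numbers. For these parameters the matrix has algebraic entries, so there is a relation with algebraic coefficients. Lemmas \ref{lem:pi} and \ref{lem:limit} again contradict Proposition \ref{prop:indep}.

(2) This is Proposition \ref{prop:identity}.

(3) If $\delta\ne\sigma^2-\mu$, this follows from (1). Otherwise, \eqref{eq:identity} has the form
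\[
R_1\frac{d\lo}{d\lambda}+R_2\frac{d\up}{d\lambda}=R_3,\qquad R_1=\theta-\lo,\qquad R_2=\frac{(1-\lambda)^2\bar s^{\,2}(y-\theta)}{(1-\lambda\up)^2},
\]
with $R_1,R_2,R_3$ rational in $\lambda,\lo,\up$. For small $\lambda$, both $R_1$ and $R_2$ are positive. So, given any one of $\lo$, $\up$, and $\up-\lo$, this is a nontrivial first-order equation for a remaining boundary. If one of the three functions were differentially algebraic, both boundaries would be. This contradicts Lemmas \ref{lem:germ} and \ref{lem:y}.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, let $\phi$ be one of $\lo$, $\up$, and $\up-\lo$.
\begin{enumerate}
\item The coefficients of $\phi$ in powers of $\lambda^{1/3}$ satisfy no nontrivial linear recurrence with polynomial coefficients.
\item Consider $N$ equations in $\lambda$ and $N$ unknowns, built by arithmetic operations and composition from differentially algebraic functions of one variable. Then $\phi$ is not a component of any analytic solution with nonvanishing Jacobian.
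\end{enumerate}
\end{corollary}

\begin{proof}
A recurrence as in (1) yields a linear ODE with polynomial coefficients in $\lambda^{1/3}$, so $\phi$ would be differentially algebraic. For (2), adjoin to $\C(\lambda)$ the unknowns, as well as the values of the functions involved and of all their derivatives at the arguments that occur. This field has finite transcendence degree. By Cramer's rule it is closed under $d/d\lambda$, so all its elements are differentially algebraic.
\end{proof}

\begin{remark}
Part (2) allows exponentials, logarithms, and real powers, as well as Bessel and hypergeometric functions whose parameters do not depend on $\lambda$. The growth-optimal boundaries, which correspond to $\delta=0$, are determined by a system of this kind \cite{tka,gms2}. This description is thus lost for every $\delta>0$, however small.
\end{remark}

\section{The value function}

By \cite[Theorem 5.1]{gms}, the value function for small $\lambda$ is
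\[
u(\eta_B,\eta_S)=\frac1\delta\log\Big(\eta_B+\eta_SS_0\frac{g(s_0)}{s_0}\Big)+w(s_0).
\]
Here $s_0\in[1,\bar s]$ depends on the initial fraction $\pi_0=\eta_SS_0/(\eta_B+\eta_SS_0)$. It equals $1$ if $\pi_0<\lo$, and $\bar s$ if $\pi_0>\up$. In the variables of Section 3, $w$ is the unique solution of
\begin{equation}\label{eq:w}
\ddot w-\Big(a-\frac kx\Big)\dot w-kw+\frac{h^2}{\delta x^2}+\frac k\delta(\log\delta-1)=0,\qquad \dot w|_{t=0}=\dot w|_{t=T}=0 .
\end{equation}
In \cite{gms}, this equation is treated by a separate series expansion. It can in fact be solved in terms of $g$ and $g'$, in line with the representations of the value function in \cite{csz,htz}.

\begin{lemma}\label{lem:w}
We have $w=(h-ap)/(k\delta)+(\log\delta-1)/\delta$.
\end{lemma}

\begin{proof}
For $v=h-ap$, the system \eqref{eq:sys} gives $\dot v=k(p-h/x)$, which vanishes on $\cC$. Differentiating once more yields $\ddot v-(a-k/x)\dot v-kv=-kh^2/x^2$. Hence the stated function solves \eqref{eq:w}.
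\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, fix an initial endowment with $\pi_0\ne\theta$. Then the value function is a differentially transcendental function of the small spread $\lambda$.
\end{corollary}

\begin{proof}
On $\cC$ we have $h-ap=\theta^2-(p-\theta)^2$. If $\pi_0<\theta$ and $\lambda$ is small, Lemma \ref{lem:w} therefore gives
\[
u(\eta_B,\eta_S)=\frac1\delta\log\big(\delta(\eta_B+\eta_SS_0)\big)+\frac1{\delta^2}\Big(\frac{\mu^2}{2\sigma^2}-\delta\Big)-\frac{\sigma^2}{2\delta^2}(\lo-\theta)^2 .
\]
If $\pi_0>\theta$, the same formula holds with $(1-\lambda)S_0$ in place of $S_0$ and $y=(1-\lambda)\up/(1-\lambda\up)$ in place of $\lo$. So if $u$ were differentially algebraic, $\lo$ or $\up$ would be as well, contrary to Theorem \ref{thm:main}.
\end{proof}

\end{document}
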